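# Sharp thresholds for selecting Gaussian nodal covariates in networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which of $p$ nodal covariates determine the communities of a network of bounded expected degree, when only $s=p^{a+o(1)}$ of them matter and $0<a<1$. We work in the node-coupled stochastic block model with independent standard Gaussian covariates. For any fixed number of communities, we find the sharp information threshold, at $n\asymp s\log p$ nodes, for selection with $o(s)$ errors. A penalized likelihood attains it. For two symmetric communities, with coefficients of equal magnitude and known model parameters, we compute this threshold and the one for exact selection. At the first threshold, the optimal misclassification rate jumps from its value without covariates to its value with known coefficients. In the same setting, the Kesten–Stigum threshold of the graph separates two computational regimes. Above it, a polynomial-time method needs $O(s\log p)$ nodes, and attains the sharp constant for exact selection when $a$ is close to one. Below it, estimators of low degree in the covariates fail until $n$ is nearly $\min(s^2,p)$, however they process the graph.

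## 1. Introduction.

Networks are often recorded together with long lists of nodal attributes, such as the words of a document or the entries of a user profile. Most attributes may have nothing to do with the communities. Finding the relevant ones explains what the communities are, and it is needed before the attributes can improve their detection. This is a regression problem whose responses, the community labels, are seen only through the edges.

Weng and Feng (2016) introduced the node-coupled stochastic block model (NSBM), in which the labels follow a logistic regression on the covariates. They treated a fixed number of covariates and diverging degrees, where the graph alone recovers the labels. They left open the theory of penalized likelihood and variable selection in high dimensions, and the effect of covariates at bounded degree. This paper addresses the two problems together.

Much is known about two symmetric communities of bounded degree. Without covariates, one can beat random guessing exactly above the Kesten–Stigum threshold (Massoulié, 2014; Mossel, Neeman and Sly, 2015, 2018). With symmetric side information of known law, belief propagation is optimal (Mossel and Xu, 2016; Yu and Polyanskiy, 2024). For dense signals with $p\asymp n$, thresholds are known in contextual block models (Deshpande et al., 2018; Lu and Sen, 2023; Gong, Huang and Li, 2026), and were predicted in a regression model by Duranthon and Zdeborová (2023). These works do not treat variable selection. Shen and Wang (2025) select covariates by screening them against eigenvectors of the network. We know of no sharp selection threshold at bounded degree.

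With observed, independent responses, information thresholds for selection were developed by Atia and Saligrama (2012) and Scarlett and Cevher (2017). All-or-nothing transitions were found by Gamarnik and Zadik (2017), Reeves, Xu and Zadik (2019) and Luneau, Barbier and Macris (2020). In our problem the likelihood does not factorize, and the information carried by the graph about one covariate depends on how many others have been found.

We give a sharp threshold for the general NSBM with Gaussian covariates. For two symmetric communities and coefficients of equal magnitude, the problem is then governed by one nondecreasing function $J(q)$. It is the Fisher information per node that the graph carries about the regression index once a fraction $q$ of the relevant covariates is known. Its integral gives the threshold for approximate selection, $J(1)$ gives the further requirement for exact selection, and $J(0)$ gives the threshold for screening. The value $J(0)$ is positive exactly above the Kesten–Stigum threshold. Strictly below that threshold, we prove a polynomial gap between the sample sizes needed by optimal and by low-degree estimators.

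Section 2 sets up the model. Section 3 gives the statistical thresholds, and Section 4 treats computation. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Network Modeling with High-Dimensional Nodal Information.

### 2.1. Sparse Node-coupled Stochastic Block Model.

Let $X\in\mathbb R^{n\times p}$ have rows $x_i$ and columns $X_j$, and let $X_T$ collect the columns in $T$. Given $X$, the labels $c_i\in\{1,\dots,K\}$ are independent. Given $(X,c)$, so are the edges $A_{ij}=A_{ji}$, $i<j$. Their laws are

$$P(c_i=k\mid X)=\frac{\exp(\beta_k^Tx_i)}{\sum_l\exp(\beta_l^Tx_i)},\qquad P(A_{ij}=1\mid X,c)=\frac{B_{c_ic_j}}n .$$

Here $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{p\times K}$, $\beta_K=0$, and $B$ is symmetric. We observe $(A,X)$. Let $S$ be the set of nonzero rows of $\beta$, and put $s=\|\beta\|_0=|S|$.

**Condition 1.** The $x_i$ are i.i.d. $N(0,I_p)$. The number $K$ is fixed and known. For a known constant $M$, $\|\beta\|_F\le M$ and $1/M\le B_{kl}\le M$.

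**Condition 2.** As $p\to\infty$, $\log s/\log p\to a\in(0,1)$ and $n/(s\log p)\to\nu\in(0,\infty)$.

The explicit results concern the following submodel.

**Condition 3.** The labels take the values $\pm1$, and

$$E(c_i\mid X)=g(z_i),\qquad g(t)=\tanh(\gamma t),\qquad z=Xb,\qquad B_{cc'}=d(1+\theta cc').$$

The vector $b$ belongs to the set $\Theta$ of vectors in $\{0,\pm s^{-1/2}\}^p$ with $s$ nonzero entries. The constants $d,\gamma>0$ and $0<|\theta|<1$ are fixed. They and $s$ are known.

Write $\lambda=d\theta^2$, so that the Kesten–Stigum threshold is $\lambda=1$. Under Condition 3, upper bounds hold uniformly over $\Theta$, and lower bounds refer to the worst case over $\Theta$ or to the uniform prior.

### 2.2. Information Carried by the Graph.

Assume Condition 3. For $q\in[0,1]$, write $z_i=\omega_i+\sqrt{1-q}\,W_i$, with independent $\omega_i\sim N(0,q)$ and $W_i\sim N(0,1)$. The vector $\omega=\omega(q)$ is the part of the index explained by a fraction $q$ of $S$. Put

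$$m_q(t)=Eg(t+\sqrt{1-q}\,W_1),\qquad \kappa=Eg'(W_1)=E(c_1z_1)>0 .$$

Consider a Galton–Watson tree with Poisson$(d)$ offspring and root $o$. The root label is uniform, and each child copies its parent with probability $(1+\theta)/2$. Each vertex $v$ independently receives $(z_v,\omega_v)$ from the law of $(z_1,\omega_1)$ given $c_1=c_v$. Define

$$\tau_q=\lim_{r\to\infty}E\big(c_o\mid\text{tree},\ (\omega_v)_{v\ne o},\ \text{labels at depth}\ge r\big).$$

The limit exists by reverse martingale convergence. With $\omega_0\sim N(0,q)$ independent of $\tau_q$, set

$$J(q)=E\frac{\tau_q^2\,m_q'(\omega_0)^2}{1-\tau_q^2\,m_q(\omega_0)^2},\qquad e(q)=\frac{1-E\max\{|\tau_q|,|m_q(\omega_0)|\}}2 .$$

The number $e(q)$ is the Bayes error at the root when $\omega_o$ is also used, and $0<e(1)<e(0)\le1/2$. The optimal error from the graph alone is $e(0)$ (Mossel, Neeman and Sly, 2016; Yu and Polyanskiy, 2024).

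The function $J$ is positive on $(0,1]$, and Lemma 2 shows that it is nondecreasing. Also $J(0)=\kappa^2E\tau_0^2$, which is positive if and only if $\lambda>1$ (Evans et al., 2000; Mossel, Neeman and Sly, 2015). Our three thresholds are

$$\nu_{\rm weak}=\frac{2(1-a)}{\int_0^1J(q)\,dq},\qquad \nu_{\rm swap}=\frac{2(1+\sqrt a)^2}{J(1)},\qquad \nu_{\rm scr}=\frac{2(1-a)}{J(0)}\in[\nu_{\rm weak},\infty].$$

## 3. Statistical Inference under Sparse NSBM.

We call a selector $\hat S$ *weakly consistent* if $|\hat S\triangle S|/s\to0$ in probability, and *strongly consistent* if $P(\hat S=S)\to1$. For two communities, the misclassification rate is $\mathrm{Err}(\hat c)=\min_\pm n^{-1}\#\{i:\hat c_i\ne\pm c_i\}$.

### 3.1. Consistency of Penalized Likelihood Method.

Let $L(\beta',B')=P_{\beta',B'}(A\mid X)$ be the likelihood with the labels summed out. For $\epsilon>0$, let $\hat S_\epsilon$ be the row support of a maximizer of

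$$\log L(\beta',B')-(1+\epsilon)\|\beta'\|_0\log(p/n)$$

over the parameters allowed by Condition 1. The penalty is of extended BIC type (Chen and Chen, 2008). The method uses no knowledge of $s$, $\beta$ or $B$. Writing $I$ for mutual information at the true parameters, define

$$\varrho=\lim_{\eta\downarrow0}\ \liminf_{p\to\infty}\ \min_{T\subset S,\ |T|\ge\eta s}\ \frac{I(X_T;A\mid X_{S\setminus T})}{|T|\log(p/s)} .$$

**Theorem 1.** *Assume Conditions 1 and 2.*

*(i) If $\varrho>1+\epsilon$, then $\hat S_\epsilon$ is weakly consistent.*

*(ii) If $\varrho<1$, no selector is weakly consistent uniformly over the row permutations of $\beta$, even if it knows $B$ and knows $\beta$ up to such a permutation.*

Thus adaptation costs nothing in the leading constant. The theorem requires no symmetry, assortativity or recovery of the labels.

### 3.2. An All-or-Nothing Transition.

**Theorem 2.** *Assume Conditions 1–3, and let $b$ be uniform on $\Theta$. Then $\varrho=\nu/\nu_{\rm weak}$.*

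*(i) If $\nu>\nu_{\rm weak}$, then $\hat S_\epsilon$ is weakly consistent for small $\epsilon$, and some estimator satisfies $\mathrm{Err}(\hat c)\to e(1)$ in probability. Every estimator has $E\,\mathrm{Err}(\hat c)\ge e(1)-o(1)$, even if it is given $b$.*

*(ii) If $\nu<\nu_{\rm weak}$, every selector of size $O(s)$ has $E|\hat S\cap S|=o(s)$, and every estimator has $E\,\mathrm{Err}(\hat c)\ge e(0)-o(1)$.*

So the covariates are either useless for community detection or as useful as if their coefficients were known. The threshold is finite for every $\lambda>0$, including when the graph alone cannot beat random guessing.

### 3.3. Strong Consistency.

**Theorem 3.** *Assume Conditions 1–3. A selector that is strongly consistent uniformly over $\Theta$ exists if $\nu>\max(\nu_{\rm weak},\nu_{\rm swap})$. None exists if $\nu<\max(\nu_{\rm weak},\nu_{\rm swap})$.*

Below $\nu_{\rm swap}$, exchanging one relevant covariate for an irrelevant one increases the likelihood. The factor $(1+\sqrt a)^2$ is familiar from the Gaussian sequence model (Genovese et al., 2012; Butucea et al., 2018). The main work is to show that the noise level is set by $J(1)$, rather than by the larger information in the unobserved labels.

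## 4. Practical Algorithms.

### 4.1. Screening and Refinement.

Given $\omega$ and $q$, let $\tau_{i,r}(\omega)$ be the posterior mean of $c_i$ in the tree model, computed from the depth-$r$ neighborhood of $i$ and its marks $\omega_j$, $j\ne i$. Set it to zero if the neighborhood has a cycle. Belief propagation computes it in polynomial time. Define the local score

$$w_i(\omega)=\frac{\tau_{i,r}(\omega)\,m_q'(\omega_i)}{1+\tau_{i,r}(\omega)\,m_q(\omega_i)} .\tag{1}$$

To *screen along $w\in\mathbb R^n$ at level $t$* means to keep the columns with $|w\cdot X_j|>|w|\sqrt{2t\log p}$. The next algorithm follows the pilot-and-threshold scheme of Ndaoud and Tsybakov (2020). It splits the columns instead of the nodes, so both stages use the whole graph.

**Algorithm 1.** Assign each column independently and uniformly to one of $N$ groups, and put $q=1-1/N$. For each group $G$:

1. Compute a pilot estimate $\hat b$, supported outside $G$, from $(A,X_{G^c})$.
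2. Compute $w=w(X\hat b)$ from (1).
3. Screen the columns in $G$ along $w$, at a level slightly above one.

Output all the columns kept.

Theorem 3 uses a best-subset pilot. When $\lambda>1$, a pilot can instead be obtained by screening along soft labels computed from the graph alone.

**Theorem 4.** *Assume Conditions 1–3.*

*(i) If $\lambda>1$ and $\nu>\nu_{\rm scr}$, a polynomial-time method is weakly consistent and achieves $\mathrm{Err}(\hat c)\to e(1)$ in probability.*

*(ii) If also $\nu>\nu_{\rm swap}$, a polynomial-time method is strongly consistent.*

*(iii) For any $\lambda$, if $\nu<\nu_{\rm scr}$, no selector of the form $\{j:\phi(A,X_j)=1\}$ is weakly consistent uniformly over $\Theta$.*

If $(1-\sqrt a)/(1+\sqrt a)\le J(0)/J(1)$, then $\nu_{\rm scr}\le\nu_{\rm swap}$. In that range, the threshold of Theorem 3 is attained in polynomial time.

### 4.2. Below the Kesten–Stigum Threshold.

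We now drop Condition 2 and only let $p\to\infty$.

**Theorem 5.** *Assume Conditions 1 and 3. There is $C=C(d,\theta,\gamma)$ such that, if $n\ge C\min(s^2\log p,\ p+s\log p)$, a polynomial-time method recovers $b$ up to sign with probability tending to one.*

For $\lambda<1$, this larger sample size is nearly necessary in the low-degree estimation framework of Schramm and Wein (2022). Let $\mathcal F_D$ be the class of polynomials of degree at most $D\ge1$ in $X$ whose coefficients are *arbitrary* functions of $A$.

**Theorem 6.** *Assume Conditions 1 and 3, with $\lambda<1$ and $b$ uniform on $\Theta$. If $s\le n$ and $D^2n=o(\min(s^2,p))$, then*

$$\inf_{f\in\mathcal F_D}E(f-\mathbb 1\{1\in S\})^2=(1-o(1))\frac sp,\qquad \inf_{f\in\mathcal F_D}E(f-c_1c_2)^2=1-o(1).$$

These are asymptotically the errors of $f=0$. Under Condition 2, the theorem applies for every $\nu$ with $D=p^\delta$, whenever $\delta<\min(a,1-a)/2$. Yet Theorem 2 solves both tasks once $\nu>\nu_{\rm weak}$.

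## 5. Discussion.

Several questions remain.

1. Theorem 6 is unconditional for $\mathcal F_D$, but it is only evidence about general polynomial-time algorithms. It does not cover $\lambda=1$.
2. For $\lambda>1$ and $\nu_{\rm weak}<\nu<\nu_{\rm scr}$, we have excluded only marginal screening.
3. For general $K$ and $B$, we have not evaluated $\varrho$ or found the threshold for strong consistency.
4. The proofs use independent Gaussian covariates. The results are asymptotic, and we have not studied the algorithms numerically.

## Appendix

**Notations and Preliminaries.** Constants $C$ depend only on fixed parameters. We write $|\cdot|$ for the Euclidean norm, $H$ for entropy, $|E|$ for the number of edges, and "whp" for "with probability tending to one". Let $Y$ denote either $A$ or, under Condition 3, the pair $(A,\tilde c_R)$. Here $R$ is a fixed set of nodes, and $\tilde c_i$ is $c_i$ flipped independently with probability $1/4$.

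Changing the labels or the admissible matrix $B$ changes $\log P(Y\mid c)$ by at most $C(n+|E|)$. Hence the log-likelihood ratios of $Y$ below, divided by $n$, are uniformly integrable. If $Q(\cdot\mid\mathcal X)$ is a probability mass function determined by a random element $\mathcal X$, then

$$E\,\frac{Q(Y\mid\mathcal X)}{P(Y\mid\mathcal X)}=1.\tag{2}$$

Under Condition 2 we have $s=o(n)$, and

$$\log\binom pk\le k\log(p/s)+s,\qquad \max_{|U|\le Cs}\|X_U\|_{\rm op}\le C'\sqrt n\quad\text{whp}.\tag{3}$$

The second bound follows from Gaussian concentration and a union bound. Under Condition 3 we use three known results.

**(F1) Local convergence** (Mossel, Neeman and Sly, 2015; Mossel and Xu, 2016). For fixed $r$, the empirical law of the marked depth-$r$ neighborhoods converges in probability to the tree law. Given $A$, $\omega_{-i}$ and the labels at distance at least $r$ from $i$, the posterior of $c_i$ differs by $o_P(1)$ from the tree posterior on its neighborhood.

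**(F2) Uniqueness** (Yu and Polyanskiy, 2024, Theorem 1). On the Poisson tree, with or without observations of the labels through a symmetric channel, the distributional belief propagation recursion has at most one nontrivial symmetric fixed point. If it exists, the recursion converges to it from every nontrivial symmetric initial law. Thus, when the observations are informative, revealing labels at depth $r$ has no effect as $r\to\infty$.

**(F3) Weak recovery** (Massoulié, 2014; Mossel, Neeman and Sly, 2018). If $\lambda>1$, a polynomial-time estimator $\hat c(A)\in\{\pm1\}^n$ satisfies $|\hat c\cdot c|\ge\chi n$ whp, for a constant $\chi>0$.

We also use a stability property. If $|\hat\omega-\omega|^2=o_P(n)$ and $\phi_i$ is a bounded continuous function of the marked depth-$r$ neighborhood of $i$, then

$$\sum_i(\phi_i(\hat\omega)-\phi_i(\omega))^2=o_P(n).\tag{4}$$

Indeed, for large $C$, all but a small fraction of the nodes have depth-$2r$ neighborhoods with size and marks bounded by $C$. A perturbed mark affects at most $C$ of these nodes, and uniform continuity applies.

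**Lemma 1.** *Assume Condition 1 and fix $\beta$. For a deterministic matrix $V$, let $\iota_V=\log\{P(Y\mid XV)/P(Y)\}$. For $0<\eta<1$,*

$$P\big(|\iota_V-I(XV;Y)|>\eta n\big)\le Ce^{-\eta^2n/C}.$$

*In particular, the deviation is $o_P(n)$ uniformly over any $e^{o(n)}$ matrices $V$.*

*Proof.* The variable $\iota_V$ is a function of $Y$ and $\Omega=E(X\beta\mid XV)$. The rows of $\Omega$ are i.i.d. Gaussian with bounded covariance, and the labels are independent given $\Omega$. The logistic probabilities have bounded logarithmic derivatives, and averaging preserves this. So $\iota_V$ has bounded partial derivatives in $\Omega$. Toggling an edge or a noisy label changes $\iota_V$ by at most $C$, since the factor $1/n$ for an edge cancels in the ratio.

Given $(\Omega,c)$, expose the coordinates of $Y$ one at a time. The martingale increments are bounded and their conditional variances sum to $O(n)$. Freedman's inequality gives the required tail around $\Gamma(\Omega,c)=E(\iota_V\mid\Omega,c)$.

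Under the natural coupling, changing one label changes $O(1)$ coordinates of $Y$ in expectation. So $\Gamma$ has bounded differences in $c$, and McDiarmid's inequality gives the required tail around $E(\Gamma\mid\Omega)$. This last function has bounded partial derivatives, and is therefore $C\sqrt n$-Lipschitz. Gaussian concentration finishes the proof. $\square$

**Lemma 2.** *Assume Conditions 1 and 3.*

*(a) Fix $q>0$. Let $\tau_i=E(c_i\mid A,\omega_{-i})$, and let $\tau_{i,r}^+$ condition also on the labels at distance at least $r$. As $n\to\infty$ and then $r\to\infty$, both differ from $\tau_{i,r}$ by $o(1)$ in $L^2$. The same holds for the posterior means that also use $\omega_i$.*

*(b) The map $q\mapsto I(\omega(q);Y)$ is convex. Uniformly in $q$,*

$$\Psi_n(q):=\frac1nI(\omega(q);A)\to\Psi(q):=\frac12\int_0^qJ .$$

*The function $J$ is nondecreasing and continuous at $0$.*

*Proof.* (a) The information defining $\tau_i$ contains the marked neighborhood and is contained in the information defining $\tau^+_{i,r}$. By (F1) and (F2), the two outer conditional expectations have the same limiting second moment. Orthogonality of martingale increments gives the claim. Using $\omega_i$ replaces $\tau$ by the bounded continuous function $(\tau+m_q(\omega_i))/(1+\tau m_q(\omega_i))$.

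(b) Realize $\omega(q)$ as a Brownian motion with $\omega(1)=z$. For each outcome $y$, the process $P(y\mid\omega(q))$ is a martingale. Itô's formula gives

$$\frac d{dq}I(\omega(q);Y)=\frac12E\big|\nabla\log P(Y\mid\omega(q))\big|^2 .$$

This gradient is the conditional expectation of $\nabla\log P(Y\mid z)$ given $Y$ and the path up to time $q$. Its second moment is thus nondecreasing, which proves convexity.

Next, $P(A\mid\omega)=P(A\mid\omega_{-i})(1+\tau_im_q(\omega_i))$. So coordinate $i$ of the gradient is (1) with $\tau_i$ in place of $\tau_{i,r}$. Also, $(\tau_i,\omega_i)$ has density $1+\tau m_q(\omega)$ relative to the product of its marginals. Since $m_q$ is odd, the second moment of this coordinate is the formula for $J(q)$, with the law of $\tau_i$ in place of that of $\tau_q$. The integrand is at most $\gamma^2$, because $0\le m_q'\le\gamma(1-m_q^2)$. Part (a) and dominated convergence give $\Psi_n\to\Psi$, and monotonicity of $J$ on $(0,1]$.

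Finally, $J(q)\ge\kappa^2E\tau_q^2\ge J(0)$. The quantity $E\tau_q^2$ is a decreasing limit of finite-depth quantities that are continuous in $q$, so it is upper semicontinuous. As $q\downarrow0$, we have $m_q(\omega_0)\to0$ and $m_q'(\omega_0)\to\kappa$ in probability. Hence $J(q)\to J(0)$. $\square$

**Proof of Theorem 1.** We split each candidate support into its true and false parts, as in Scarlett and Cevher (2017). Write $\mathcal I(T)=I(X_T;A\mid X_{S\setminus T})$.

(i) The log-likelihood has range $O(n)$ whp. Comparison with $\beta'=0$ shows that the maximizer has at most $Cs$ nonzero rows.

On each support of this size, take an $\eta$-net of the parameters $(\beta',B')$. It has $e^{o(n)}$ points. By (3) and the bounded logarithmic derivatives of the link, rounding to the net changes $\log L$ by at most $C\eta n$ whp.

For a candidate with support $S'$, the true law of $A$ given $X_{S'}$ is $P(A\mid X_{S'\cap S})$. There are at most $\binom pke^{o(n)}$ net points with $|S'\setminus S|=k$. Apply (2), Markov's inequality and (3), and let $\eta\downarrow0$. Uniformly over the candidates,

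$$\log L(\beta',B')\le\log P(A\mid X_{S'\cap S})+k\log(p/s)+o_P(n).$$

By Lemma 1, uniformly over the $2^s$ sets $T=S\setminus S'$,

$$\log P(A\mid X_{S'\cap S})=\log L(\beta,B)-\mathcal I(T)+o_P(n).$$

The maximizer scores at least as well as the truth, and $\log(p/n)\sim\log(p/s)$. Its values of $T$ and $k$ therefore satisfy

$$\mathcal I(T)-(1+\epsilon)|T|\log(p/s)+\epsilon k\log(p/s)\le o_P(n).$$

Fix $\varrho'\in(1+\epsilon,\varrho)$. For each $\eta>0$, eventually $\mathcal I(T)\ge\varrho'(|T|-\eta s)\log(p/s)$ for all $T$. Hence $|T|+k=o_P(s)$.

(ii) Along a subsequence there are $\eta>0$ and sets $T$ with $|T|\ge\eta s$ and $\mathcal I(T)\le(1-\eta)|T|\log(p/s)$. Move the rows in $T$ to uniformly random distinct positions outside $S\setminus T$, and call this set of positions $U$. The placement is independent of $X$ and does not affect the law of $(A,X_{S\setminus T})$. Thus

$$I(U;A,X)\le H(A\mid X_{S\setminus T})-H(A\mid X,\text{placement})=\mathcal I(T).$$

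But $H(U)\sim|T|\log(p/s)$, and weak consistency would give $H(U\mid A,X)=o(s\log p)$ by Fano's inequality. This is a contradiction. $\square$

From here on, Conditions 1 and 3 are in force. So is Condition 2, except in the proofs of Theorems 5 and 6.

**Lemma 3.** *Let $G$ be a set of columns, and let $s'\le|S\setminus G|$ be known. Suppose that $s'/s$ and $|S\setminus G|/s$ both tend to $q>0$, and that $\nu\Psi(q)/q>1-a$. Then an $s'$-sparse estimator based on $(A,X_{G^c})$ satisfies $\min_\pm|\hat b\pm b_{G^c}|=o_P(1)$.*

*Proof.* Consider the vectors $v$ supported outside $G$ with $s'$ nonzero entries, each equal to $\pm s^{-1/2}$. Let $\hat b$ maximize

$$\ell(v)=\log\{P(A\mid\omega(s'/s)=Xv)/P(A)\}.$$

A fixed restriction of $b$ achieves $n\Psi(q)+o_P(n)$, by Lemmas 1 and 2.

Suppose that $v$ has $k$ nonzero entries outside $S$. Observing $Xv_S$ is equivalent to observing $\omega(q')$, where $q'=(v\cdot b)^2/|v_S|^2$, or $q'=0$ if $v_S=0$. Moreover,

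$$q'\le|v\cdot b|\le(s'-k)/s .$$

Apply (2) with $\mathcal X=(Xv_S,X_{S^c})$, a union bound, and Lemma 1 for the at most $3^s$ vectors $v_S$. Uniformly in $v$,

$$\ell(v)\le n\Psi(q')+(q-q')s\log(p/s)+o_P(n).$$

By convexity, $\Psi(q)-\Psi(q')\ge(q-q')\Psi(q)/q-o(1)$. So at the maximizer $q'\to q$, and hence $|\hat b\cdot b|\to q$. Both $|\hat b|^2$ and $|b_{G^c}|^2$ also tend to $q$. $\square$

**Lemma 4.** *Let $q\in\{0,1\}$, and let $\mathcal D$ be data that do not use the flips defining $\tilde c$. Suppose that, for some $\epsilon_0>0$, $I(\mathcal D;\tilde c_R\mid A,\omega(q))=o(n)$ uniformly over $|R|\le\epsilon_0n$. Then every estimator based on $(A,\mathcal D)$ has $E\,\mathrm{Err}(\hat c)\ge e(q)-o(1)$.*

*Proof.* Let $\varsigma$ be the sign attaining the minimum in $\mathrm{Err}$. Partition the nodes into boundedly many sets $R$ of size at most $\epsilon n$, where $\epsilon\le\epsilon_0$. Since $H(\varsigma)\le\log2$, the chain rule gives

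$$\sum_{i\in R}I\big(\mathcal D,\varsigma;\ \tilde c_i\mid A,\omega,(\tilde c_j)_{j\in R,\,j<i}\big)=o(n).$$

In each term the posterior mean of $\tilde c_i$ is half that of $c_i$. By Pinsker's inequality, revealing $(\mathcal D,\varsigma)$ thus lowers the average Bayes error for $c_i$ by $o(1)$.

The depth-$r$ neighborhood of $i$ contains another node of $R$ with probability at most $C_r\epsilon$. Otherwise, revealing the labels at distance at least $r$ is more informative than revealing $\tilde c_{R\setminus\{i\}}$. Apply (F1), let $\epsilon\downarrow0$, and then let $r\to\infty$. $\square$

**Proof of Theorem 2.** By convexity,

$$\mathcal I(T)=n\{\Psi_n(1)-\Psi_n(1-|T|/s)\}\ge n\Psi_n(1)|T|/s,$$

with equality at $T=S$. Hence $\varrho=\nu/\nu_{\rm weak}$.

(i) Weak consistency follows from Theorem 1. Lemma 3 with $G=\emptyset$, together with (3), gives $\min_\pm|X\hat b\pm z|^2=o_P(n)$. With $q=1$, take

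$$\hat c_i=\operatorname{sign}\{\tau_{i,r}(X\hat b)+g(x_i^T\hat b)\}.$$

The expression in braces is odd in $X\hat b$, and its tree law has no atom at zero. By (4) and (F1), the error converges to the depth-$r$ Bayes error, which tends to $e(1)$ by (F2). Let $r$ grow slowly. The lower bound is Lemma 4 with $q=1$ and $\mathcal D=(X,b)$, for which the conditional information is zero.

(ii) Choose $\eta,\epsilon_0>0$ such that, for $|R|\le\epsilon_0n$ and large $n$,

$$I(z;Y)\le n\Psi_n(1)+\epsilon_0n\log2\le(1-\eta)s\log(p/s).$$

The law of $Y$ does not depend on $b$. Under the uniform prior,

$$Z:=\frac{P(Y\mid X)}{P(Y)}=\frac1{|\Theta|}\sum_{b'\in\Theta}\frac{P(Y\mid z=Xb')}{P(Y)} .$$

Fix the true $b$. Let $Z_T$ be the contribution of the vectors $b'$ whose support $S'$ meets $S$ in exactly $T$. They have prior mass at most $(s/p)^{|T|}$. By (2), Lemma 1 and convexity, uniformly in $T\subset S$,

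$$\log Z_T\le-|T|\log(p/s)+I(\omega(|T|/s);Y)+o_P(n)\le-\eta|T|\log(p/s)+o_P(n).$$

Also $\log Z\ge-O_P(1)$, because $E(1/Z)=1$.

Take $Y=A$. A posterior sample $S'$ then satisfies $|S'\cap S|=o_P(s)$, so

$$E\sum_jP(j\in S\mid A,X)^2=E|S'\cap S|=o(s).$$

The Cauchy–Schwarz inequality gives the claim on selectors.

For general $Y$, uniform integrability gives $I(X;Y)=E\log Z=o(n)$. Lemma 4 therefore applies with $q=0$ and $\mathcal D=X$. $\square$

**Lemma 5.** *Let $u=X_Gb_G$ with $b_G\ne0$. Let $w$ be a unit vector computed from $(A,X_{G^c})$ and independent randomness. Given $(u,w)$, each $w\cdot X_j$ with $j\in G$ is Gaussian, with mean $b_j(w\cdot u)/|b_G|^2$ and variance at most one.*

*Suppose also that $|w\cdot u|/|b_G|^2\ge\sqrt{nJ_*}$ whp. If $\nu J_*>2(1-a)$, screening $G$ at a level slightly above $1-a$ makes $o_P(s)$ errors. If $\nu J_*>2(1+\sqrt a)^2$, screening at a level slightly above $1$ makes no error whp.*

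*Proof.* The matrix $X_G-ub_G^T/|b_G|^2$ is Gaussian and independent of $(u,A,X_{G^c})$. This gives the first claim. At a level $t<\nu J_*/2$, the expected number of false selections is at most $2p^{1-t}$. On the assumed event, each relevant column is missed with conditional probability at most $p^{-(\sqrt{\nu J_*/2}-\sqrt t)^2+o(1)}$. Markov's inequality gives both conclusions. $\square$

**Proof of Theorem 3.** *Achievability.* Let $J_r(q)$ be the second moment of the score (1) on the tree. It is continuous in $q$, and $J_r(1)\to J(1)$ by (F2). Choose $r$, and then $q=1-1/N$, such that

$$\nu J_r(q)>2(1+\sqrt a)^2,\qquad \nu\Psi(q)/q>1-a .$$

Run Algorithm 1 with the pilot of Lemma 3 and $s'=\lfloor qs-s^{2/3}\rfloor$. The hypotheses of that lemma hold whp for all groups.

Fix $G$, and put $\omega=X_{G^c}b_{G^c}$ and $u=z-\omega$. By (3), (4) and oddness of the score, $\min_\pm|w(X\hat b)\pm w(\omega)|=o_P(\sqrt n)$. On the tree, Gaussian integration by parts gives

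$$E(u_o\mid c,\omega)=(1-q)\frac{c_om_q'(\omega_o)}{1+c_om_q(\omega_o)} .$$

Averaging this over $c_o$, given the neighborhood and its marks $\omega$, gives $(1-q)w_o$. By (F1),

$$|w(\omega)|^2/n\to J_r(q),\qquad w(\omega)\cdot u/n\to(1-q)J_r(q).$$

Since $|b_G|^2\to1-q$, Lemma 5 applies with any $J_*<J_r(q)$. All $N$ groups are thus selected without error whp.

*Converse.* The case $\nu<\nu_{\rm weak}$ follows from Theorem 1. Suppose $\nu<\nu_{\rm swap}$, and put the uniform prior on the nonnegative vectors in $\Theta$. Maximum likelihood then maximizes the probability of exact selection. It suffices to find, whp, a swap that increases the likelihood.

*Step 1: expansion.* Let $F(z)=\log P(A\mid z)$. Let $\pi$ be the law of $c$ given $(A,z)$, with mean $\bar c$. Put $v=\nabla F(z)=\gamma(\bar c-g(z))$. The logistic form of $P(c\mid z)$ gives

$$F(z+h)-F(z)=v\cdot h+\log E_\pi e^{\gamma(c-\bar c)\cdot h}-\frac{\gamma^2}2\sum_i(1-g(z_i)^2)h_i^2+O\Big(\sum_i|h_i|^3\Big).\tag{5}$$

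Write $J=J(1)$ and $\alpha=\gamma^2E(1-g(z_1)^2)$. By Lemma 2(a) and (F1), in probability,

$$\frac{|v|^2}n\to J,\qquad \frac{\gamma^2|c-\bar c|^2}n\to\alpha-J,\qquad \frac{|v\cdot z|+|(c-\bar c)\cdot v|+|(c-\bar c)\cdot z|}n\to0 .$$

The limits are identified by $E(v\mid z)=0$ and $E(c-\bar c\mid A,z)=0$. The true $c$ is a sample from $\pi$. Hence there is a set $\mathcal G$ of labelings, determined by $(A,z)$, on which these limits hold uniformly and for which $\pi(\mathcal G)\ge3/4$ whp.

*Step 2: the swap.* The relevant columns can be written as $X_j=z/\sqrt s+\zeta_j-\bar\zeta$. Here the $\zeta_j$, $j\in S$, are i.i.d. $N(0,I_n)$ and independent of $(A,z)$, and $\bar\zeta$ is their average.

Choose $j\in S$ to minimize $v\cdot\zeta_j$, and $k\notin S$ to maximize $v\cdot X_k$. These choices do not affect the components orthogonal to $v$. The swap therefore changes $z$ by

$$h=\frac{X_k-X_j}{\sqrt s}=\frac t{\sqrt s}\frac v{|v|}-\frac zs+\sigma\xi,\qquad \sigma^2=\frac{2-1/s}s,$$

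where $t=(1+\sqrt a+o_P(1))\sqrt{2\log p}$ and $\xi\sim N(0,I_n)$ is independent of $(A,z)$. The component of $\xi$ along $v$ has been added artificially, which changes $t$ by $O_P(1)$.

*Step 3: the posterior average.* Define

$$\Phi(\xi)=\log E_\pi\Big[\mathbb 1_{\mathcal G}\exp\Big\{\gamma\sigma(c-\bar c)\cdot\xi-\frac{\gamma^2\sigma^2}2|c-\bar c|^2\Big\}\Big].$$

We claim that $\Phi(\xi)\ge-o_P(\log p)$. Given $(A,z)$, let $P_0=N(0,I_n)$. Let $P_1$ be the law of $y=\gamma\sigma(c-\bar c)+\xi'$, with independent $c\sim\pi$ and $\xi'\sim P_0$. Then

$$\mathcal K:=\mathrm{KL}(P_1\|P_0)=\tfrac12\gamma^2\sigma^2E_\pi|c-\bar c|^2-I_\pi(c;y).$$

The derivative of Gaussian-channel information in the signal-to-noise ratio is half the minimum mean squared error (Guo, Shamai and Verdú, 2005). That error is nonincreasing, so

$$E\mathcal K\le\tfrac12\gamma^2\sigma^2\sum_iE\{E(c_i\mid A,z,y)-\bar c_i\}^2 .$$

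A summand can only increase if the labels at distance at least $r$ from $i$ are also revealed. Then only the coordinates of $y$ inside the neighborhood matter, and they carry $o(1)$ information because $\sigma\to0$. Lemma 2(a) gives $E\mathcal K=o(n\sigma^2)=o(\log p)$.

The measure $e^\Phi dP_0$ is dominated by $P_1$. Whp it has mass at least $3/4$, of which at most $1/e$ lies on $\{\Phi<-1\}$. Hence $P_1(\Phi\ge-1)\ge1/3$, and data processing gives

$$P_0(\Phi\ge-1)\ge e^{-3(\mathcal K+\log2)} .$$

The function $\Phi$ is Lipschitz with constant $2\gamma\sigma\sqrt n=O(\sqrt{\log p})$. Gaussian concentration first forces $E_{P_0}\Phi\ge-1-C\sqrt{(\mathcal K+1)\log p}$, and then proves the claim.

*Step 4: conclusion.* On $\mathcal G$, the first two terms of $h$ contribute $o_P(\log p)$ to $(c-\bar c)\cdot h$. By Step 3, the second term on the right of (5) is therefore at least $n(\alpha-J)/s-o_P(\log p)$.

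Both $|h-\sigma\xi|$ and $\max_i|h_i|$ are $o_P(1)$. So the last two terms of (5) sum to $-n\alpha/s+o_P(\log p)$. Finally, $v\cdot h=t\sqrt{nJ/s}+o_P(\log p)$. Altogether,

$$F(z+h)-F(z)\ge\big\{(1+\sqrt a)\sqrt{2\nu J}-\nu J-o_P(1)\big\}\log p .$$

This is positive whp when $\nu<\nu_{\rm swap}$. $\square$

The next lemma adapts the refinement idea of Mossel, Neeman and Sly (2016).

**Lemma 6.** *Let $\lambda>1$ and $\eta>0$. From $A$ one can compute, in polynomial time, a list of boundedly many unit vectors that whp contains some $w$ with $(w\cdot c)^2\ge n(E\tau_0^2-\eta)$.*

*Proof.* Take $\epsilon$ small, with $\lambda(1-\epsilon)>1$. Choose a random pool $\mathcal P$ of $\lfloor\epsilon n\rfloor$ nodes. Choose independent random subsets $F_1,\dots,F_N$ of $\mathcal P^c$, each of the same size. Apply (F3) to the graph with $F_l$ removed, obtaining $\hat c^l$. Its empirical correlation $\chi_l$ with $c$ on $\mathcal P$ satisfies $|\chi_l|\ge\chi/2$ whp.

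Fix $\alpha_l\in[-1,1]$, and give each $i\in F_l$ a random sign $y_i^l$. If $i$ has exactly one neighbor $j$ in $\mathcal P$, let its mean be $\alpha_l(\hat c_j^l-\operatorname{ave}_{\mathcal P}\hat c^l)/2$. Otherwise let its mean be zero. Condition on the labels, on $\hat c^l$, and on all edges except those between $F_l$ and $\mathcal P$. The signs are then independent, with means

$$\tfrac12\epsilon de^{-\epsilon d}\theta\,\alpha_l\chi_l\,c_i+o_P(1).$$

Let $(\alpha_1,\dots,\alpha_N)$ range over a fine fixed grid, with one list entry per grid point. At some grid point all the products $\alpha_l\chi_l$ are close to $\chi/2$. Each $y^l$ can then be coupled, apart from an arbitrarily small fraction of its entries, with observations of $c$ through a known informative binary symmetric channel.

Work in the graph induced on $\mathcal P^c$. If the depth-$r$ neighborhood of $i$ is a tree contained in some $F_l$, take the first such $l$ and let $\hat m_i$ be the tree posterior mean given $y^l$. Put $\hat m_i=0$ for all other nodes.

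Apply (F1) separately for each $l$. Take $r$ large, then $N$ large, and then the grid fine. Both $\hat m\cdot c/n$ and $|\hat m|^2/n$ are then whp arbitrarily close to $(1-\epsilon)y_\epsilon$. Here $y_\epsilon$ is the second moment of the root's posterior mean on the tree of mean degree $d(1-\epsilon)$ with these observations. By (F2), it is at least the value of $E\tau_0^2$ at that degree.

As $\epsilon\downarrow0$, every limit point of the laws of $\tau_0$ at degree $d(1-\epsilon)$ is a fixed point at degree $d$. It is nontrivial, because $E\tau_0^2$ is nondecreasing in the degree. By (F2), it is the law of $\tau_0$ at degree $d$. So $w=\hat m/|\hat m|$ works for small $\epsilon$. $\square$

**Proof of Theorem 4.** (i) Given $(A,c)$, the $z_i$ are independent with means $\kappa c_i$. Thus $w\cdot z=\kappa\,w\cdot c+O_P(1)$ for each vector of Lemma 6.

Screen along each of them at a level slightly above $1-a$, and apply Lemma 5 with $G=\{1,\dots,p\}$. For small $\eta$, one vector keeps all but $o_P(s)$ relevant columns. Every vector keeps only $o_P(s)$ irrelevant columns, and only $o_P(s)$ relevant columns whose score has sign opposite to $b_j(w\cdot z)$.

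Choose the vector that keeps the most columns. Set $\hat b_j=s^{-1/2}\operatorname{sign}(w\cdot X_j)$ on these columns, and $\hat b_j=0$ elsewhere. Then $\hat b$ differs from $b$ or $-b$ in $o_P(s)$ entries. Estimate the labels as in Theorem 2(i).

(ii) The same procedure, restricted to the columns outside $G$, uses only $(A,X_{G^c})$ and has the accuracy of Lemma 3. Use it as the pilot in the achievability proof of Theorem 3.

(iii) Fix a nonnegative $b\in\Theta$ and suppose that the rule is weakly consistent. Given $A$, the number of false selections is binomial, with success probability $\alpha(A)$, say. Hence $\alpha(A)\le s/p$ whp.

For $j\in S$, consider the test $\phi(A,X_j)\mathbb 1\{\alpha(A)\le s/p\}$ of independence between $A$ and $X_j$. It has level at most $s/p$ and power tending to one. By data processing, $I(X_j;A)\ge(1-o(1))\log(p/s)$. By convexity, for each $\eta>0$,

$$I(X_j;A)=n\Psi_n(1/s)\le\frac n{2s}\{J(\eta)+o(1)\}.$$

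Letting $\eta\downarrow0$ gives $\nu J(0)\ge2(1-a)$. $\square$

**Proof of Theorem 5.** We reduce to a sparse canonical correlation problem (compare Gao, Ma and Zhou, 2017). By (F1), the graph has $\asymp n$ isolated edges whp. Split them at random into two halves, and orient them at random. For either half, let $U$ and $V$ be the covariate matrices of its $m\asymp n$ first and second endpoints. Then $(Ub)\cdot(Vb)/m\to\theta\kappa^2\ne0$, and $|Ub|^2,|Vb|^2\le2m$ whp.

Given $(A,z)$, the rows of $X-zb^T$ are i.i.d. $N(0,I_p-bb^T)$. On the event above, Bernstein's inequality shows that, for fixed unit vectors $v,v'$ and $1\le x\le m$,

$$\big|(Uv)\cdot(Vv')-(v\cdot b)(v'\cdot b)\,(Ub)\cdot(Vb)\big|\le C\sqrt{mx}\tag{6}$$

except with probability $Ce^{-x}$.

On the first half, let $\hat v$ maximize $|(Uv)\cdot(Vv)|$ over one of two sets.

- If $n\ge Cs^2\log p$, use the coordinate vectors. Then (6) with $x=2\log p$ gives $|\hat v\cdot b|=s^{-1/2}$ whp.
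- If $n\ge C(p+s\log p)$, use the unit sphere, which is an eigenvector problem. Then (6) on a $1/4$-net, with $x=3p$, gives $|\hat v\cdot b|\ge1/2$ whp.

On the second half, compute the scores $(U\hat v)\cdot V_j$, $1\le j\le p$. Given $(A,z)$, this half is independent of $\hat v$. By (6), every score is whp within $C\sqrt{m\log p}$ of $b_j(\hat v\cdot b)(Ub)\cdot(Vb)$. In both cases, for a large enough constant in the theorem, the $s$ largest absolute scores identify $S$. Their signs give $b$ up to a global sign. $\square$

**Proof of Theorem 6.** We combine the block model second moment of Mossel, Neeman and Sly (2015) with a Hermite calculation as in sparse PCA (Ding et al., 2024). Hypercontractivity then turns these bounds into bounds for estimation.

*Step 1: Hermite weights.* Let $W_k(A)$ and $W_k'(A)$ be the squared norms of the degree-$k$ Hermite components of

$$z\mapsto\frac{P(A\mid z)}{P(A)}\qquad\text{and}\qquad z\mapsto\frac{P(A\mid z)}{P(A)}E(c_1c_2\mid A,z).$$

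Let $\Lambda(A)$ be the likelihood ratio of $A$ relative to the Erdős–Rényi law with edge probability $d/n$. For $t\in[0,1]$, generate labels $c,c'$ independently from standard Gaussian vectors $z,z'$ with coordinatewise correlation $t$. With $\lambda_n=\lambda/(1-d/n)$,

$$E\Big[\Lambda(A)\sum_kt^kW_k(A)\Big]=E\prod_{i<j}\Big(1+\frac{\lambda_n}nc_ic_i'c_jc_j'\Big)\le E\exp\Big\{\frac{\lambda_n(c\cdot c')^2}{2n}\Big\}.$$

The $c_ic_i'$ are i.i.d. signs. Their mean lies in $[0,t]$, by the Hermite expansion of $g$. Linearize the square with $\xi\sim N(0,1)$ and apply Hoeffding's lemma. For any fixed $\lambda'\in(\lambda,1)$,

$$E\exp\Big\{\frac{\lambda'(c\cdot c')^2}{2n}\Big\}\le E\exp\Big\{\sqrt{\lambda'n}\,t|\xi|+\frac{\lambda'\xi^2}2\Big\}\le Ce^{Cnt^2}.$$

For $W'_k$, the product carries the extra factor $c_1c_1'c_2c_2'$. By exchangeability, it may be replaced by $((c\cdot c')^2-n)/(n(n-1))$. The slack between $\lambda$ and $\lambda'$ then gives the bound $Cn^{-1}e^{Cnt^2}$.

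Take $t^2=k/n$, and apply Markov's inequality with weights $2^{-k}$. Since $E\{1/\Lambda(A)\}=1$, there is a single $\Xi=\Xi(A)=O_P(1)$ such that

$$W_{2k}(A)+nW'_{2k}(A)\le\Xi\,(Cn/k)^k,\qquad 0\le k\le n,\tag{7}$$

where the last factor is $1$ for $k=0$.

*Step 2: averaging over $b$.* Let $b,b'$ be independent and uniform on $\Theta$, and let $O=|S\cap S'|$. Its $j$th factorial moment is at most $(s^2/p)^j$, so $EO^k\le(s^2/p+k)^k$. Given the supports, odd moments of $b\cdot b'$ vanish, and its moment of order $2k$ is at most $(2kO/s^2)^k$.

Fix $A$. Let $\|\cdot\|$ denote the $L^2$ norm under the standard Gaussian law of $X$, and let a superscript $(k)$ denote the degree-$k$ Hermite component. The density of $X$ given $A$ is $\mathcal L=E_bP(A\mid z=Xb)/P(A)$. It satisfies $\|\mathcal L^{(k)}\|^2=W_k(A)\,E(b\cdot b')^k$. Put $\Delta=n/\min(s^2,p)$. The odd components vanish, and (7) gives

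$$\|\mathcal L^{(2k)}\|^2\le\Xi\,(Ck\Delta)^k .$$

Define $\mathcal L_1=\mathcal L\,P(1\in S\mid A,X)$ and $\mathcal L_2=\mathcal L\,E(c_1c_2\mid A,X)$. In the same way,

$$\|\mathcal L_1^{(k)}\|^2=W_k(A)\,p^{-1}E\{O\,(b\cdot b')^k\},\qquad \|\mathcal L_2^{(k)}\|^2=W'_k(A)\,E(b\cdot b')^k .$$

The assumptions imply $D\Delta\to0$, $D=o(s)$ and $s=o(p)$. Therefore

$$\sum_{k\le D}\|\mathcal L_1^{(k)}\|^2\le C\Xi\,\frac{s^2/p+D}p=o_P(s/p),\qquad \sum_{k\le D}\|\mathcal L_2^{(k)}\|^2\le\frac{C\Xi}n .\tag{8}$$

*Step 3: comparison of norms.* Let $f\in\mathcal F_D$ and $0<\delta\le1$. Two applications of Gaussian hypercontractivity (O'Donnell, 2014) give

$$\|(f^2)^{(2k)}\|\le\delta^{-k}\|f^2\|_{L^{1+\delta}}\le\delta^{-k}(1+2\delta)^D\|f\|^2 .$$

Choose $\delta=k/D$. Uniformly in $f$,

$$\Big|\frac{E(f^2\mid A)}{\|f\|^2}-1\Big|\le\sqrt\Xi\sum_{k=1}^D\Big(\frac{e^2D}k\Big)^k(Ck\Delta)^{k/2}\le\sqrt\Xi\sum_{k\ge1}(C'D^2\Delta)^{k/2}=o_P(1).\tag{9}$$

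Let $\psi$ be either target, $\mathbb 1\{1\in S\}$ or $c_1c_2$. Since $S$ is independent of $A$, we have $E(\psi^2\mid A)=E\psi^2$. By (8), (9) and the Cauchy–Schwarz inequality,

$$\sup_{f\in\mathcal F_D}\frac{E(f\psi\mid A)^2}{E(f^2\mid A)\,E\psi^2}=o_P(1).$$

This supremum is at most one, so its expectation tends to zero. That expectation equals $1-\inf_fE(f-\psi)^2/E\psi^2$. $\square$

## References

Atia, G. and Saligrama, V. (2012). Boolean compressed sensing and noisy group testing. *IEEE Trans. Inform. Theory* **58**.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**.

Deshpande, Y., Sen, S., Montanari, A. and Mossel, E. (2018). Contextual stochastic block models. *NeurIPS*.

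Ding, Y., Kunisky, D., Wein, A. and Bandeira, A. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.* **24**.

Duranthon, O. and Zdeborová, L. (2023). Neural-prior stochastic block model. arXiv:2303.09995.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* **10**.

Gamarnik, D. and Zadik, I. (2017). High-dimensional regression with binary coefficients: estimating squared error and a phase transition. *COLT*.

Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.* **45**.

Genovese, C., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.* **13**.

Gong, S., Huang, D. and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

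Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**.

Lu, C. and Sen, S. (2023). Contextual stochastic block model: sharp thresholds and contiguity. *J. Mach. Learn. Res.* **24**.

Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits of learning a sparse rule. *NeurIPS*.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* **162**.

Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* **26**.

Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* **38**.

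Mossel, E. and Xu, J. (2016). Local algorithms for block models with side information. *ITCS*.

Ndaoud, M. and Tsybakov, A. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* **66**.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory* **63**.

Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50**.

Shen, T. and Wang, W. (2025). Optimal network-guided covariate selection for high-dimensional data integration. Preprint.

Weng, H. and Feng, Y. (2016). Community detection with nodal information. arXiv:1610.09735.

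Yu, Q. and Polyanskiy, Y. (2024). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inform. Theory* **70**. arXiv:2211.15242.
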